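\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE The optimal target dimension for Euclidean\\[4pt] membership problems in doubling sets}
\par\bigskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many rows a Gaussian random projection needs in order to keep, with probability $1-\delta$, a fraction $\rho$ of the distance between a point and a set of doubling constant $\lambda$. For every $\rho\in(0,1)$ we determine this number up to a factor $1+o(1)$ as $\lambda/\delta\to\infty$. It is given by an explicit variational formula, and no other random matrix with the same normalization does better. For a fixed number $k$ of rows, the worst failure probability has exact order $\rho^{k-\log_2\lambda}$ if $\lambda<2^k$ and equals one otherwise. If $\lambda>2^k$, there is an instance on which every linear map sends the point into the image of the set.
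\end{abstract}

\section{Introduction}

A computation on vectors in $\R^m$ can often be made cheaper by first multiplying the data by a random $k\times m$ matrix with $k\ll m$. The model result is the Johnson--Lindenstrauss lemma \cite{JL}: $k=O(\eps^{-2}\log n)$ rows preserve the distances among $n$ points up to a factor $1\pm\eps$. When only one question about the data has to be answered, the number of points can be replaced by a measure of intrinsic dimension.

Vu, Poirion and Liberti \cite{VPL} did this for the question whether a point $p\in\R^m$ lies in a set $X\subseteq\R^m$. Throughout, $T$ is a \emph{Gaussian random projection}, that is, a $k\times m$ matrix with independent $\mathcal N(0,1)$ entries. Membership is always preserved by $T$. Non-membership can be preserved in two senses.
\begin{quote}
\textsc{Exact separation}. Given $p\notin X$, is $Tp\notin T(X)$?

\textsc{Threshold separation}. Given $d=\dist(p,X)>0$ and $\tau>0$, is $\dist(Tp,T(X))>\tau$?
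\end{quote}
Since $\E\|Tx\|^2=k\|x\|^2$, we write $\tau=\rho\sqrt k\,d$. Thus $\rho$ is the fraction of the distance that the normalized map $T/\sqrt k$ has to keep.

Let $B(x,r)$ be the closed ball, and $B_X(x,r)=B(x,r)\cap X$. The \emph{doubling constant} $\lambda_X$ is the least integer such that every $B_X(x,r)$ with $x\in X$ is covered by $\lambda_X$ balls of radius $r/2$ centered in $X$. The \emph{doubling dimension} is $\log_2\lambda_X$. For integers $k\ge1$ and $\lambda\ge2$, we study the worst failure probability
\[
\Pi(k,\lambda,\rho)=\sup\ \Prob\big(\dist(Tp,T(X))\le\rho\sqrt k\;\dist(p,X)\big).
\]
The supremum is over all $m$, all nonempty $X\subseteq\R^m$ with $\lambda_X\le\lambda$, and all $p$ with $\dist(p,X)>0$.

\subsection{Previous results}

The main result of \cite{VPL} and its threshold form are as follows.

\begin{thm}[{\cite[Theorems 3.3 and 3.4 of the arXiv version]{VPL}}]\label{t:vpl}
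There are constants $\mathcal C$ and $\kappa<1$ such that, for $p\notin X$ and $k\ge\mathcal C\log_2\lambda_X$, exact separation holds almost surely. If also $\tau<\kappa d$ and $k$ is at least a large multiple of $\log(\lambda_X/\delta)/\log(d/\tau)$, threshold separation holds with probability greater than $1-\delta$.
\end{thm}

(In the threshold case, the condition $k\ge\mathcal C\log_2\lambda_X$ appears in the proof rather than in the statement.) The method comes from Indyk and Naor \cite{IN}, who showed that $O(\eps^{-2}\log(2/\eps)\log(1/\delta)\log\lambda_X)$ rows preserve approximate nearest neighbors. The journal version of \cite{VPL} improves their bound. Estimates of this kind, with unspecified constants, are now a standard tool; see e.g.\ \cite[Lemma 3.21]{HJKY}.

For exact separation, $k>\log_2\lambda_X$ is known to suffice. Indeed, $X$ then has zero $k$-dimensional Hausdorff measure, and the covering argument of Bara\'nski, Gutman and \'Spiewak \cite{BGS20} applies. For compact sets of Assouad dimension below $k$, the same authors prove pointwise H\"older bounds of every exponent below one for the inverse map \cite{BGS23}.

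For threshold separation, the standard general tool is Gordon's inequality.

\begin{thm}[\cite{Gordon}]
If $X$ is a closed subset of the unit sphere and $g$ is a standard Gaussian vector, then $\E\min_{x\in X}\|Tx\|\ge\sqrt{k-1}-\E\max_{x\in X}\langle g,x\rangle$.
\end{thm}

Together with chaining and concentration, it shows that $O((1-\rho)^{-2}\log(\lambda_X/\delta))$ rows suffice for such sets when $p=0$. It is essentially sharp under convexity assumptions (see \cite{OT}), but it loses at least a factor two in $k$ already for a large orthonormal set. To our knowledge, the optimal constant in the threshold form of Theorem~\ref{t:vpl} was not known for any $\rho\in(0,1)$.

\subsection{New results}

We replace the bounds of Theorem~\ref{t:vpl} by an asymptotically exact one. Put
\[
q_j=(1-4^{-j})^2\qquad(j=0,1,2,\dots).
\]
Identify a sequence $0<a_1\le a_2\le\cdots$ with the step function $a(t)$ equal to $a_j$ on $(q_{j-1},q_j]$, and set
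\[
S(a)=\sum_{j\ge1}\frac1{a_j},\qquad F(a)=\int_0^1\frac{dt}{1+\int_t^1a(u)\,du}.
\]
Call $a$ \emph{admissible} if $S(a)$ and $\int_0^1a$ are finite. Our main result, Theorem~\ref{t:main}, says that the least $k$ with $\Pi(k,\lambda,\rho)\le\delta$ is $(1+o(1))K$, where
\begin{equation}\label{e:K}
K=K(\lambda,\delta,\rho)=\inf_{\substack{a\text{ admissible}\\F(a)>\rho^2}}\ \frac{2S(a)\ln\lambda+2a_1^{-1}\ln(1/\delta)}{F(a)-\rho^2}.
\end{equation}
Here $\rho\in(0,1)$ is fixed, and $\lambda/\delta\to\infty$ with $\delta$ bounded away from $1$. The lower bound holds for every random matrix whose entries have mean square at most one.

In particular, for fixed $\delta$ there is a sharp transition at $k=\mathcal C(\rho)\log_2\lambda$, where
\begin{equation}\label{e:C}
\mathcal C(\rho)=\inf_{F(a)>\rho^2}\frac{(2\ln2)\,S(a)}{F(a)-\rho^2}.
\end{equation}
This constant tends to $1$ as $\rho\to0$. As $\rho\to1$, the transition is at about $4.33\,(1-\rho)^{-2}\ln\lambda$ (Proposition~\ref{p:asym}).

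The key step is geometric. Seen from an outside point, a doubling set is no worse than a bounded number of $\lambda$-ary trees with overlaps $q_j$ (Lemma~\ref{l:geom}), and these overlaps cannot be improved (Lemma~\ref{l:extremal}). The projection of such a tree is a vector version of Derrida's generalized random energy model \cite{Derrida}. We analyze it by the truncated first and second moment method that is usual for that model (see \cite{CCP}). The functional $F$ has the form of a term in the Crisanti--Sommers formula \cite{CS}.

Theorem~\ref{t:fixed} treats the opposite regime, where $k$ and $\lambda$ are fixed and $\rho\to0$. It gives the exact order of $\Pi$. It also shows that exact separation can fail for all linear maps at once as soon as $\lambda=2^k+1$. We leave one case undecided: for $\lambda=2^k$ with $k\ge2$ we settle threshold separation, but not exact separation.

\section{Finite trees}

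Fix $N\ge1$, $\xi\in\R^N$ and $0<a_1\le\dots\le a_N$. Put $t_j=\xi_1^2+\dots+\xi_j^2$ and $D_j=1+\sum_{j<i\le N}a_i\xi_i^2$, and let $a_\xi(t)=a_j$ on $(t_{j-1},t_j]$. Define
\begin{equation}\label{e:Fxi}
F_\xi(a)=\sum_{j=1}^N\frac1{a_j}\ln\frac{D_{j-1}}{D_j}=\int_0^{t_N}\frac{dt}{1+\int_t^{t_N}a_\xi}.
\end{equation}
Let $w_n=1/a_n-1/a_{n+1}\ge0$ for $n<N$, and $w_N=1/a_N$. Then
\begin{equation}\label{e:w}
\sum_{n\ge j}w_n=\frac1{a_j},\qquad \sum_{n}nw_n=\sum_{j\le N}\frac1{a_j}.
\end{equation}
Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\R^k$, and $W_n=\sum_{j\le n}\xi_jg_j$.

\begin{lem}\label{l:mart}
There is a positive martingale $\Lambda_n=\Lambda_n(g_1,\dots,g_n)$ of mean one such that each $\ln\Lambda_n$ is a polynomial of degree at most two, and
\begin{equation}\label{e:id}
\|W_N\|^2=kF_\xi(a)-2\sum_{n=1}^Nw_n\ln\Lambda_n.
\end{equation}
\end{lem}

\begin{proof}
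Let $\Lambda_n=\exp(U_1+\dots+U_n)$, where
\[
U_j=\frac k2\ln\frac{D_{j-1}}{D_j}-\frac{a_j}2\left(\frac{\|W_j\|^2}{D_j}-\frac{\|W_{j-1}\|^2}{D_{j-1}}\right).
\]
Since $D_{j-1}=D_j+a_j\xi_j^2$, a Gaussian integration gives, for $y\in\R^k$,
\[
\E\exp\Big(-\frac{a_j\|y+\xi_jg_j\|^2}{2D_j}\Big)=\Big(\frac{D_j}{D_{j-1}}\Big)^{k/2}\exp\Big(-\frac{a_j\|y\|^2}{2D_{j-1}}\Big).
\]
This is the martingale property. By \eqref{e:w}, $\sum_nw_n\ln\Lambda_n=\sum_jU_j/a_j$. As $W_0=0$ and $D_N=1$, the last sum telescopes to $\frac k2F_\xi(a)-\frac12\|W_N\|^2$.
\end{proof}

The nodes of the $b$-ary tree are the words $v$ over $[b]=\{1,\dots,b\}$. We write $|v|$ for the length of $v$ and $v|j$ for its prefix of length $j$. Attach a standard Gaussian vector $g_v\in\R^k$ to every node with $1\le|v|\le N$. For a leaf $v\in[b]^N$, put $W_v=\sum_j\xi_jg_{v|j}$. Our first estimate allows any dependence between different branches.

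\begin{prop}\label{p:first}
Suppose that $g_{v|1},\dots,g_{v|N}$ are independent for each leaf $v$. For $u>0$, with probability at least $1-Ne^{-u}$ all leaves satisfy
\[
\|W_v\|^2\ge kF_\xi(a)-2\ln b\sum_{j\le N}\frac1{a_j}-\frac{2u}{a_1}.
\]
\end{prop}

\begin{proof}
By Markov's inequality and the union bound, the probability that $\Lambda_n(g_{v|1},\dots,g_{v|n})>b^ne^u$ for some $n\le N$ and some $v\in[b]^n$ is at most $Ne^{-u}$. Outside this event, apply \eqref{e:id} and \eqref{e:w}.
\end{proof}

The next two statements will show that this bound is tight for independent branches. Let $\mathcal Q$ be the convex set of probability measures on $\R^N$ with finite second moment and finite relative entropy with respect to the standard Gaussian measure. For $Q\in\mathcal Q$, let $f_n$ be the density of the first $n$ coordinates with respect to the standard Gaussian measure on $\R^n$. Then $H_n(Q)=\E_Q\ln f_n$ is finite, nonnegative and convex in $Q$. Put $V(Q)=\int\langle\xi,z\rangle^2\,dQ(z)$.

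\begin{lem}\label{l:dual}
For $h_1,\dots,h_N>0$,
\[
\inf\{V(Q):Q\in\mathcal Q,\ H_n(Q)\le h_n\text{ for all }n\}\ \le\sup_{0<a_1\le\dots\le a_N}\Big(F_\xi(a)-2\sum_nw_nh_n\Big).
\]
\end{lem}

\begin{proof}
The left side $V^*$ is the value of a convex program with finitely many constraints, and the standard Gaussian measure satisfies them all strictly. By the Lagrange multiplier theorem \cite[\S8.3]{Lu}, there are $w_n^*\ge0$ with
\[
V^*\le V(Q)+2\sum_nw_n^*(H_n(Q)-h_n)\qquad\text{for all }Q\in\mathcal Q.
\]
Let $\eta>0$, put $w_n=w_n^*+\eta$, and define $a$ by \eqref{e:w}. Apply Lemma~\ref{l:mart} with $k=1$, and let $Q$ have density $f_N=\Lambda_N$. This is a nondegenerate Gaussian measure, so $Q\in\mathcal Q$. The martingale property gives $f_n=\Lambda_n$. Integrating \eqref{e:id} against $Q$, we get $V(Q)+2\sum_nw_nH_n(Q)=F_\xi(a)$. Hence $V^*\le F_\xi(a)-2\sum_nw_nh_n+2\eta\sum_nh_n$, and $\eta$ is arbitrary.
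\end{proof}

View $(g_1,\dots,g_N)$ as a $k\times N$ matrix, and let $Q^{\otimes k}$ be the law under which its rows are independent with law $Q$. The first $n$ columns then have density $L_n=\prod_{i\le k}f_n(g_{1,i},\dots,g_{n,i})$ with respect to the Gaussian law.

\begin{prop}\label{p:second}
Suppose that all the $g_v$ are independent. Let $G$ be a Borel set of $k\times N$ matrices on which $L_n\le M_n$ for $n=1,\dots,N$, and suppose that $\pi=Q^{\otimes k}(G)>0$. Then
\[
\Prob\big((g_{v|1},\dots,g_{v|N})\in G\text{ for some leaf }v\big)\ge\Big(1+\pi^{-2}\sum_{n=1}^Nb^{-n}M_n\Big)^{-1}.
\]
\end{prop}

\begin{proof}
Let $Z_v$ be the value of $L_N\mathbf 1_G$ on the branch $v$, and $Z=b^{-N}\sum_vZ_v$. Then $\E Z=\pi$. If two leaves $v,v'$ have different first letters, then $\E Z_vZ_{v'}=\pi^2$. If their longest common prefix has length $n\ge1$, conditioning on the $n$ common vectors gives
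\[
\E Z_vZ_{v'}\le\E\big(L_n^2\mathbf 1_{\{L_n\le M_n\}}\big)\le M_n.
\]
Such pairs form a fraction at most $b^{-n}$ of all pairs. So $\E Z^2\le\pi^2+\sum_nb^{-n}M_n$, and we conclude by $\Prob(Z>0)\ge(\E Z)^2/\E Z^2$.
\end{proof}

\section{Sets with doubling dimension below $k$}

In this section $\lambda_X\le\lambda$ and $s=\log_2\lambda$. The letter $C$ denotes universal constants, and $\|Z\|_{L^\ell}=(\E|Z|^\ell)^{1/\ell}$.

We may take $p=0$, and we may take $X$ closed because $\lambda_{\overline X}\le\lambda_X$. To see this, let $x\in\overline X$ and choose $x_n\in X$ within $1/n$ of $x$. A cover of $B_X(x_n,r+2/n)$ by $\lambda_X$ closed balls of half that radius also covers $B_{\overline X}(x,r)$. Now pass to a subsequence along which the centers converge.

We use the doubling condition in iterated form. Given $c\in X$ and $r>0$, there are points $c_v\in X$, indexed by the words over $[\lambda]$ and with $c_\emptyset=c$, such that every $x\in B_X(c,r)$ has an infinite word $v$ with
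\begin{equation}\label{e:tree}
\|x-c_{v|j}\|\le2^{-j}r\qquad\text{for all }j\ge0.
\end{equation}
The first lemma is a moment version of the chaining estimate of \cite{IN}.

\begin{lem}\label{l:chain}
Let $s\le k$, $c\in X$, and let $P$ be an orthogonal projection of $\R^m$. Then $Z=\sup_{x\in B_X(c,r)}\|TP(x-c)\|$ satisfies $\|Z\|_{L^{nk}}\le Cr\sqrt{nk}$ for all $n\ge1$.
\end{lem}

\begin{proof}
By \eqref{e:tree}, $Z\le\sum_{j\ge1}Z_j$, where $Z_j$ is the maximum of $\|TPy\|$ over at most $2^{jk}$ vectors $y=c_{v|j}-c_{v|j-1}$ of norm at most $3\cdot2^{-j}r$. The length of a standard Gaussian vector in $\R^k$ has $L^\ell$ norm at most $\sqrt{k+\ell}$. Taking $\ell=njk$ gives $\|Z_j\|_{L^{nk}}\le\|Z_j\|_{L^\ell}\le6\cdot2^{-j}r\sqrt{2njk}$. Sum over $j$.
\end{proof}

The next estimate controls the points far from the origin.

\begin{prop}\label{p:far}
If $s<k$, $R>0$ and $0<\eps\le1$, then
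\[
\Prob\Big(\inf_{x\in X,\ \|x\|\ge R}\|Tx\|\le\eps R\sqrt k\Big)\le\frac{C^k\eps^{k-s}}{1-2^{s-k}}.
\]
\end{prop}

\begin{proof}
Take $R=1$, and let $A=\{x\in X:1\le\|x\|\le2\}$. By \eqref{e:tree}, $A$ is covered by at most $(32/\eps)^s$ balls $B_X(c,\eps/4)$ with $c\in X$, each meeting $A$. Fix one of them. Put $e=c/\|c\|$, let $P$ be the projection onto $e^\perp$, and let $Z$ be as in Lemma~\ref{l:chain} with $r=\eps/4$.

Every $x$ in this ball satisfies $x=\langle x,e\rangle e+P(x-c)$ and $\langle x,e\rangle\ge1/2$. So $\|Tx\|\le2\eps\sqrt k$ forces $\|Te\|\le4\eps\sqrt k+2Z$. The vector $Te$ is independent of $Z$, and bounding its density by $(2\pi)^{-k/2}$ gives $\Prob(\|Te\|\le u\sqrt k)\le(2u)^k$ for all $u>0$. Therefore
\[
\Prob\big(\exists x\in A:\|Tx\|\le2\eps\sqrt k\big)\le(32/\eps)^s\,2^k\,\E\big(4\eps+2Z/\sqrt k\big)^k\le C^k\eps^{k-s}.
\]
Apply this to $2^{-i}X$ and $2^{-i}\eps$, and sum over $i\ge0$.
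\end{proof}

For the remaining points we cannot afford to lose a constant factor in any radius, since that would cost a power of $\lambda$. The difficulty is that the doubling condition concerns balls centered in $X$, and the origin is not in $X$. The following lemma deals with this, and is the source of the numbers $q_j$.

\begin{lem}\label{l:geom}
Let $0<\eta<1$. The set $X\cap B(0,1)$ is a union of at most $\lceil\eta^{-2}\rceil$ pieces with the following property. For each piece there are vectors $y_v\in\R^m$, indexed by the nonempty words over $[\lambda]$, such that every $x$ in the piece has an infinite word $v$ with
\[
\|x-y_{v|j}\|^2\le(1+2\eta)(1-q_j)\qquad\text{for all }j\ge1.
\]
\end{lem}

\begin{proof}
We remove the pieces one at a time. Suppose that the remaining set $A\ne\emptyset$ lies in $B(z,r)$ with $r\le1$; initially $z=0$ and $r=1$. Translate so that $z=0$. Let $c$ be a point of $X$ nearest to $0$, and $h=\|c\|\le1$. The next piece is
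\[
A'=\{x\in A:\langle x,c\rangle\ge-\eta\}.
\]
It lies in $B_X(c,t)$, where $t^2=r^2+h^2+2\eta$. Take the points $c_v$ of \eqref{e:tree} for this ball, and put $y_v=(1-4^{-|v|})c_v$. Since $c_v\in X$, we have $\|c_v\|\ge h$. Let $x\in A'$ have word $v$, and write $\theta=4^{-j}$, so that $1-q_j=\theta(2-\theta)$. Then
\begin{align*}
\|x-y_{v|j}\|^2&=\theta\|x\|^2+(1-\theta)\|x-c_{v|j}\|^2-\theta(1-\theta)\|c_{v|j}\|^2\\
&\le\theta r^2+\theta(1-\theta)(t^2-h^2)\\
&\le\theta(2-\theta)r^2+2\eta\theta\ \le\ (1+2\eta)(1-q_j).
\end{align*}
So $A'$ has the required property. For $x\in A\setminus A'$ we have
\[
\|x+\eta c\|^2<r^2-2\eta^2+\eta^2h^2\le r^2-\eta^2.
\]
Thus each step lowers the squared radius by $\eta^2$, and nothing remains after $\lceil\eta^{-2}\rceil$ steps.
\end{proof}

We also need three properties of $F$.

\begin{lem}\label{l:F}
Every admissible $a$ satisfies $F(a)\le a_1^{-1}\ln(1+a_1)<1$ and $F(a)\le(2\ln2)S(a)$. Moreover $\sup_aF(a)=1$.
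\end{lem}

\begin{proof}
Let $D(t)=1+\int_t^1a$. The first bound follows from $D(t)\ge1+a_1(1-t)$. For the second, $F(a)=\sum_ja_j^{-1}\ln(D(q_{j-1})/D(q_j))$, and $D(q_j)\ge a_j(1-q_j)$ gives
\[
\frac{D(q_{j-1})}{D(q_j)}=1+\frac{a_j(q_j-q_{j-1})}{D(q_j)}\le\frac{1-q_{j-1}}{1-q_j}\le4.
\]
For the last claim, take $a_j=\eta2^j$ and let $\eta\to0$.
\end{proof}

We can now prove the upper bound. It holds for all $k$ and $\lambda$.

\begin{thm}\label{t:upper}
Let $a$ be admissible, $\rho>0$, and $\rho^2<\sigma<F(a)$. There is $M=M(a,\rho,\sigma)$ such that, for all $k$ and $\lambda$,
\[
\Pi(k,\lambda,\rho)\le M\,\lambda^{a_1S(a)}\exp\big(-\tfrac12a_1(\sigma-\rho^2)k\big).
\]
\end{thm}

\begin{proof}
Assume $\dist(0,X)=1$. We call a quantity \emph{bounded} if it is bounded in terms of $a,\rho,\sigma$ only. Write the claimed bound as $Me^{-\gamma k}$, so that
\begin{equation}\label{e:gamma}
k\sigma-2S(a)\ln\lambda-2\gamma k/a_1=k\rho^2.
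\end{equation}
We may assume $\gamma>0$. Then $\gamma\le a_1$, and Lemma~\ref{l:F} gives $s\le k(F(a)-\rho^2)/F(a)\le(1-\rho^2)k$.

\emph{Reduction to one piece.} Use Proposition~\ref{p:far} with $\eps=1/R$. For a bounded $R\ge1$, all $x\in X$ with $\|x\|\ge R$ satisfy $\|Tx\|>\sqrt k$, except with probability at most $e^{-a_1k}/(1-2^{-\rho^2})$.

Let $\zeta=(F(a)-\sigma)/2$. Fix a bounded integer $N\ge a_1$ such that $1-q_N<\zeta$ and
\[
\rho':=\sqrt{\rho^2+\zeta}-C_02^{-N}\sqrt N>\rho,
\]
where $C_0$ is the universal constant in \eqref{e:rem} below. For $\eta\ge0$ let
\[
\Xi_\eta=\{\xi\in\R^N:\|\xi\|\le1,\ \ \xi_1^2+\dots+\xi_j^2\ge q_j-4\eta\ \text{ for all }j\le N\}.
\]
If $\xi\in\Xi_0$, then $t_j\ge q_j$ for all $j\le N$, so $a_\xi\le a$ on $(0,t_N)$. By \eqref{e:Fxi}, $F_\xi(a)\ge F(a)-(1-q_N)>\sigma+\zeta$. By continuity and compactness, we can fix $\eta\in(0,1/2]$ such that
\begin{equation}\label{e:Xi}
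F_\xi(a)\ge\sigma+\zeta\qquad\text{for all }\xi\in\Xi_\eta.
\end{equation}

Cover $\{x\in X:1\le\|x\|\le R\}$ by a bounded number of shells $(1-\eta)r\le\|x\|\le r$ with $r\ge1$. Rescale each shell to $r=1$ and split it by Lemma~\ref{l:geom}. It suffices to prove the following for each resulting piece $A$: except with probability at most a bounded multiple of $e^{-\gamma k}$, all $x\in A$ satisfy $\|Tx\|\ge\rho'\sqrt k$.

\emph{Orthogonalization.} We may assume $m\ge N$. Apply the Gram--Schmidt process along the branches of the tree $(y_v)$, choosing any new unit vector when $y_v$ already lies in the current span. This gives vectors $e_v$ such that, for each leaf $v\in[\lambda]^N$, the vectors $e_{v|1},\dots,e_{v|N}$ are orthonormal and $y_{v|j}$ lies in the span of the first $j$ of them. Let $P_v$ be the projection onto the orthogonal complement of all $N$. The Gaussian vectors $g_v=Te_v$ are independent along each branch.

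Let $A_v$ be the set of $x\in A$ whose word begins with $v$. For $x\in A_v$ put $\xi_j(x)=\langle x,e_{v|j}\rangle$. By Pythagoras,
\[
\sum_{i\le j}\xi_i(x)^2\ge(1-\eta)^2-(1+2\eta)(1-q_j)\ge q_j-4\eta,
\]
so $\xi(x)\in\Xi_\eta$. Also $\|P_vx\|\le\|x-y_v\|\le2^{1-N}$.

Fix a finite net $\Xi'\subseteq\Xi_\eta$ of mesh $2^{-N}/N$ in the maximum norm. If $\xi\in\Xi'$ approximates $\xi(x)$, then
\begin{equation}\label{e:split}
\|Tx\|\ge\Big\|\sum_{j\le N}\xi_jg_{v|j}\Big\|-Z_v,\qquad Z_v=\frac{2^{-N}}N\sum_{j\le N}\|g_{v|j}\|+\sup_{x'\in A_v}\|TP_vx'\|.
\end{equation}

\emph{The two terms.} Any $c\in A_v$ satisfies $A_v\subseteq B_X(c,2^{2-N})$ and $\|P_vc\|\le2^{1-N}$. So Lemma~\ref{l:chain} gives $\|Z_v\|_{L^{2Nk}}\le C2^{-N}\sqrt{Nk}$. By Markov's inequality,
\begin{equation}\label{e:rem}
\Prob\big(\max_vZ_v>C_02^{-N}\sqrt{Nk}\big)\le2^{Nk}e^{-2Nk}\le e^{-\gamma k}.
\end{equation}
Next apply Proposition~\ref{p:first} to each $\xi\in\Xi'$, with $b=\lambda$ and $u=\gamma k$. By \eqref{e:gamma} and \eqref{e:Xi}, except with probability at most $|\Xi'|Ne^{-\gamma k}$, we have $\|\sum_j\xi_jg_{v|j}\|^2\ge(\rho^2+\zeta)k$ for all $\xi\in\Xi'$ and all leaves $v$. With \eqref{e:split}, this gives $\|Tx\|\ge\rho'\sqrt k$ on $A$.
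\end{proof}

\section{Extremal sets}

Let $e_v$ be orthonormal vectors indexed by the words over $[b]$ with $1\le|v|\le N$. Let $X_{N,b}$ consist of the unit vectors
\[
x_v=\frac1{\sqrt{q_{|v|}}}\sum_{j\le|v|}\sqrt{q_j-q_{j-1}}\;e_{v|j}\qquad(1\le|v|\le N).
\]
The leaves will make separation fail. The other nodes serve as centers of covering balls.

\begin{lem}\label{l:extremal}
The doubling constant of $X_{N,b}$ is at most $Nb$.
\end{lem}

\begin{proof}
Fix a node $v$. Let $\mathcal U$ be the set of children of the prefixes of $v$, including the empty prefix and $v$ itself; then $|\mathcal U|\le Nb$. It suffices to find, for every node $v'$, some $u\in\mathcal U$ with $\|x_{v'}-x_u\|\le\frac12\|x_{v'}-x_v\|$.

If $v'$ is a prefix of $v$, take $u=v'$. Otherwise let $n=|v'|$, let $l<n$ be the length of the longest common prefix of $v$ and $v'$, and take $u=v'|(l+1)$. Then
\begin{align*}
\tfrac12\|x_{v'}-x_v\|^2&=1-\frac{q_l}{\sqrt{q_{|v|}q_n}}\ge1-\sqrt{\frac{q_l}{q_n}}=\frac{4^{-l}-4^{-n}}{\sqrt{q_n}},\\
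\tfrac12\|x_{v'}-x_u\|^2&=1-\sqrt{\frac{q_{l+1}}{q_n}}=\frac{4^{-l-1}-4^{-n}}{\sqrt{q_n}}.
\end{align*}
The second quantity is at most a quarter of the first.
\end{proof}

We come to the main result. Here $\|\cdot\|_F$ is the Frobenius norm; note that $\E\|T\|_F^2=km$.

\begin{thm}\label{t:main}
Given $\rho,\eps\in(0,1)$, there is $L$ with the following property. Let $\lambda\ge2$ and $0<\delta\le1-\eps$ satisfy $\lambda/\delta\ge L$, and let $K$ be given by \eqref{e:K}.
\begin{enumerate}
\item[(i)] If $k\ge(1+\eps)K$, then $\Pi(k,\lambda,\rho)\le\delta$.
\item[(ii)] If $k\le(1-\eps)K$, then $\Pi(k,\lambda,\rho)>\delta$.
\item[(iii)] Let $k\le(1-\eps)K$, and let $m$ be large enough in terms of $\lambda,\delta,\rho,\eps$. For every random $k\times m$ matrix $A$ with $\|A\|_F^2\le km$, there is a finite set $X$ of unit vectors with $\lambda_X\le\lambda$ and $\Prob\big(\min_{x\in X}\|Ax\|\le\rho\sqrt k\big)>\delta$.
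\end{enumerate}
\end{thm}

\begin{proof}
It suffices to show that every sequence of pairs $(\lambda,\delta)$ with $\delta\le1-\eps$ and $\lambda/\delta\to\infty$ has a subsequence along which (i)--(iii) eventually hold.

By Lemma~\ref{l:F}, the condition $F(a)>\rho^2$ can be met, and it bounds $a_1$ from above. So $K$ lies between two positive multiples of $\ln(\lambda/\delta)$ that depend only on $\rho$. Passing to a subsequence, we may assume
\[
K\to\infty,\qquad \frac{\ln\lambda}K\to\beta,\qquad\frac{\ln(1/\delta)}K\to\gamma,\qquad 0<\beta+\gamma<\infty.
\]
Put $\phi(a)=2\beta S(a)+2\gamma/a_1$. Then
\begin{equation}\label{e:one}
\inf_{F(a)>\rho^2}\frac{\phi(a)}{F(a)-\rho^2}=1.
\end{equation}
Indeed, ``$\ge$'' follows by taking the limit in \eqref{e:K} for each fixed $a$. For ``$\le$'', insert into \eqref{e:K} the bounds $\ln\lambda\ge(1-o(1))\beta K$ and $\ln(1/\delta)\ge(1-o(1))\gamma K$.

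\emph{Proof of (i).} By \eqref{e:one}, there are $a$ and $\sigma\in(\rho^2,F(a))$ with $\phi(a)<(1+\eps)(\sigma-\rho^2)$. For $k\ge(1+\eps)K$, Theorem~\ref{t:upper} gives
\[
\ln\frac{\Pi(k,\lambda,\rho)}\delta\le\ln M+\frac{a_1K}2\big(\phi(a)-(1+\eps)(\sigma-\rho^2)+o(1)\big)\to-\infty.
\]

\emph{Choice of a depth and a measure.} Let $\Psi$ be the supremum of $F(a)-(1+\eps)\phi(a)$ over admissible $a$. By \eqref{e:one}, $F(a)-\phi(a)\le\rho^2$ for all $a$. If $F(a)\ge\rho^2/2$, then $a_1$ is bounded above, so $\phi(a)\ge2(\beta+\gamma)/a_1$ is bounded away from zero. Hence $\Psi<\rho^2$.

Take $\xi_j=\sqrt{q_j-q_{j-1}}$ and $h_n=(1+\eps)(n\beta+\gamma)$ for $j,n\le N$. Given $0<a_1\le\dots\le a_N$, define an admissible sequence by $a_j'=\min(a_j,2^N)$ for $j\le N$ and $a_j'=2^j$ for $j>N$. Since $q_j-q_{j-1}\le8\cdot4^{-j}$, we have $\int_{q_N}^1a'\le8\cdot2^{-N}$. Therefore
\[
F(a')\ge F_\xi(a)-8\cdot2^{-N},\qquad S(a')\le\sum_{j\le N}\frac1{a_j}+(N+1)2^{-N},\qquad\frac1{a_1'}\le\frac1{a_1}+2^{-N}.
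\]
By \eqref{e:w}, the supremum in Lemma~\ref{l:dual} is thus at most $\Psi+O(N2^{-N})$. This is less than $\rho^2q_N$ for large $N$. So we can fix $N$ and $Q\in\mathcal Q$, the same for the whole subsequence, with
\[
V(Q)<\rho^2q_N,\qquad H_n(Q)\le(1+\eps)(n\beta+\gamma)\quad(n\le N).
\]

\emph{Proof of (ii).} If $\lambda\ge N$, let $b=\lfloor\lambda/N\rfloor$ and $X=X_{N,b}$. Otherwise let $b=1$, and let $X$ consist of the single leaf of $X_{N,1}$. In both cases $\lambda_X\le\lambda$, $b\ge\lambda/(2N)$ and $\dist(0,X)=1$. The vectors $g_v=Te_v$ are independent, and $Tx_v=W_v/\sqrt{q_N}$ for each leaf $v$.

Let $k\le(1-\eps)K$, and let $\Sigma$ be any diagonal $k\times k$ matrix with $\|\Sigma\|_F^2\le k$. We apply Proposition~\ref{p:second} with
\[
M_n=\exp\big((1-\eps^2/2)(n\beta+\gamma)K\big),\qquad G=\big\{\|\Sigma W_N\|^2\le\rho^2q_Nk,\ \ L_n\le M_n\text{ for all }n\big\}.
\]
Under $Q^{\otimes k}$, the mean of $\|\Sigma W_N\|^2$ is at most $kV(Q)$. By Markov's inequality, the first condition has probability at least $\pi_0=1-V(Q)/(\rho^2q_N)>0$. Also, $\ln L_n$ is a sum of $k$ independent copies of a fixed integrable variable, and its mean is at most $(1-\eps^2)(n\beta+\gamma)K$. By the strong law of large numbers, the centered partial sums are $o(K)$ uniformly in $k\le K$. Hence $Q^{\otimes k}(G)\ge\pi_0-o(1)$, uniformly in $k$ and $\Sigma$. Finally,
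\[
\delta\,b^{-n}M_n\le\exp\big(-(\eps^2/2)(n\beta+\gamma)K+o(K)\big)\to0.
\]
So eventually, for all such $k$ and $\Sigma$,
\begin{equation}\label{e:low}
\Prob\Big(\min_{x\in X}\|\Sigma Tx\|\le\rho\sqrt k\Big)\ge\frac\delta{\delta+o(1)}\ge\frac\delta{1-\eps/2}.
\end{equation}
Taking $\Sigma=I$ proves (ii).

\emph{Proof of (iii).} The set $X$ lies in some $\R^{m_0}$, which we view inside $\R^m$ with $m\ge\max(k,m_0)$. By the singular value decomposition, $A=\sqrt m\,O_1\Sigma O_2$, where $O_1$ is orthogonal, $O_2$ has $k$ orthonormal rows, and $\Sigma$ is diagonal with $\|\Sigma\|_F^2\le k$. Let $U$ be a uniformly random orthogonal $m\times m$ matrix, independent of $A$. Given $A$, the matrix $O_2U$ is distributed as the first $k$ rows of $U$.

For fixed $k$ and $m_0$, the upper left $k\times m_0$ block of $\sqrt m\,U$ converges in total variation to a standard Gaussian matrix as $m\to\infty$ \cite{DEL}. By \eqref{e:low}, it follows that $\Prob(\min_{x\in X}\|AUx\|\le\rho\sqrt k)>\delta$ for large $m$, whatever the law of $A$. By Fubini's theorem this holds for some fixed $U$, and $U(X)$ is the required set.
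\end{proof}

If $\ln(1/\delta)=o(\ln\lambda)$, then \eqref{e:K} gives $K=(1+o(1))\,\mathcal C(\rho)\log_2\lambda$, with $\mathcal C(\rho)$ as in \eqref{e:C}. So, as $\lambda\to\infty$, the probability $\Pi$ tends to $0$ for $k\ge(1+\eps)\mathcal C(\rho)\log_2\lambda$ and to $1$ for $k\le(1-\eps)\mathcal C(\rho)\log_2\lambda$. We evaluate $\mathcal C(\rho)$ at both ends of its range.

\begin{prop}\label{p:asym}
We have $\mathcal C(\rho)\ge1/(1-\rho^2)$ for all $\rho$, and $\mathcal C(\rho)=1+O(1/\ln(1/\rho))$ as $\rho\to0$. As $\rho\to1$,
\[
\mathcal C(\rho)\sim\frac{\kappa_0^2\ln2}{(1-\rho)^2},\qquad\text{where }\ \kappa_0=\sqrt2\,q_2+\sum_{j\ge3}\sqrt{q_j^2-q_{j-1}^2}\approx2.08.
\]
\end{prop}

\begin{proof}
The first bound follows from Lemma~\ref{l:F}. For small $\rho$, let $n=\lfloor\log_2(1/\rho)\rfloor$ and $a_j=4^n\max(1,2^{j-n})$. Then $S(a)=(n+1)4^{-n}$ and $1+\int_t^1a\le9+4^n(1-t)$. So $F(a)-\rho^2\ge4^{-n}(2n\ln2-\ln9-1)$, which gives the second claim.

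Now let $\zeta=1-\rho^2<1/2$ and $\nu_j=q_j^2-q_{j-1}^2$, and put $J(a)=\int_0^1ta(t)\,dt=\frac12\sum_ja_j\nu_j$. As $a$ is nondecreasing, $\int_0^1a\le2J$. Hence $J/(1+2J)\le1-F\le J$. So $F-\rho^2\ge\zeta-J$ always, and $F-\rho^2\le\zeta-(1-2\zeta)J$ whenever $F>\rho^2$. Optimizing over scalar multiples of $a$ gives
\[
\mathcal C(\rho)=(1+O(\zeta))\,\frac{4\ln2}{\zeta^2}\,\inf_a\Big(\sum_j\frac1{a_j}\Big)\Big(\sum_ja_j\nu_j\Big).
\]
We have $\nu_1<\nu_2$ and $a_1\le a_2$. So replacing both $\nu_1$ and $\nu_2$ by their mean $q_2^2/2$ does not increase $\sum_ja_j\nu_j$. Call the new sequence $\bar\nu$; it is nonincreasing. By Cauchy--Schwarz the infimum is at least $(\sum_j\sqrt{\bar\nu_j})^2=\kappa_0^2$, and the admissible sequence $a_j=\bar\nu_j^{-1/2}$ attains this value.
\end{proof}

\section{Sets with fixed doubling constant}

We now fix $k$ and $\lambda$. The factor $N$ in Lemma~\ref{l:extremal} is no longer negligible, so we need examples with doubling constant at most $\lambda$ and no loss in the branching. We join such examples by the following lemma.

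\begin{lem}\label{l:glue}
Let $Y_1,\dots,Y_M$ have doubling constants at most $\lambda$, where $\lambda\ge2$, and suppose that each lies within distance $1/100$ of a unit vector. Then $X=\bigcup_i100^iY_i$ has $\lambda_X\le\lambda$.
\end{lem}

\begin{proof}
A ball $B_X(x,r)$ that meets only one of the sets $100^iY_i$ is a ball of that set. Otherwise, let $i$ be the largest index that it meets. Comparing norms gives $2r\ge0.97\cdot100^i$. Both $100^iY_i$ and $\bigcup_{j<i}100^jY_j$ have diameter at most $0.03\cdot100^i<r/2$, so two balls suffice.
\end{proof}

The construction in part (iii) below combines a nearly isometric embedding of an ultrametric (compare \cite{BM}) with the robust covering idea behind the blenders of Bonatti and D\'iaz \cite{BD}. Thin sets with large projections in every direction are well known (see \cite{LP}); what matters here is the exact control of the doubling constant.

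\begin{thm}\label{t:fixed}
Let $k\ge1$, $\lambda\ge2$, $s=\log_2\lambda$ and $0<\rho<1$.
\begin{enumerate}
\item[(i)] If $\lambda<2^k$, then
\[
c_k\,\rho^{k-s}\le\Pi(k,\lambda,\rho)\le\frac{C^k\rho^{k-s}}{1-2^{s-k}},
\]
where $C$ is universal and $c_k>0$ depends only on $k$.
\item[(ii)] If $\lambda=2^k$, then $\Pi(k,\lambda,\rho)=1$.
\item[(iii)] If $\lambda>2^k$, there are $m$, a compact set $X\subseteq\R^m$ with $\lambda_X\le\lambda$, and $p\notin X$, such that $Ap\in A(X)$ for every linear map $A:\R^m\to\R^k$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The upper bound is Proposition~\ref{p:far}. For the lower bound, take orthonormal vectors $e_0$ and $e_v$, and let $Y^{(n)}$ consist of the points
\[
x_v=e_0+\frac1{100}\sum_{j=1}^n2^{-j}e_{v|j}\qquad(v\in[\lambda]^n).
\]
They have a common norm in $[1,2]$. The distance $d_l$ between two of them depends only on the length $l$ of the longest common prefix. For $l<n$ we have $d_{l+1}\le d_l/2$ and $d_l\ge2^{-l}/200$. Each ball of $Y^{(n)}$ is a subtree, and passing to its $\lambda$ children shows that the doubling constant is at most $\lambda$.

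Let $Z$ count the leaves with $\|Tx_v\|\le2^{-n}$. Since the norms are equal, $T(x_v+x_{v'})$ and $T(x_v-x_{v'})$ are independent. If both $v$ and $v'$ are counted, both of these vectors have length at most $2^{1-n}$. With constants depending only on $k$, it follows that
\[
\E Z\ge c_k2^{n(s-k)},\qquad\E Z^2\le C_k2^{n(s-k)}\sum_{l=0}^n2^{(n-l)(s-k)}.
\]
If $\lambda\le2^k-1$, the sum is at most $2^k$. Hence $\Prob(Z>0)\ge c_k'2^{-n(k-s)}$. Take $p=0$ and $n=\lceil\log_2(1/\rho)\rceil$.

(ii) For $s=k$, the same computation gives $\Prob(Z>0)\ge c_k'/(n+1)$. Let $n=\lceil\log_2(1/\rho)\rceil$. Place the sets $Y^{(n+7i)}$, $1\le i\le M$, in mutually orthogonal subspaces, and let $X=\bigcup_i100^iY^{(n+7i)}$. Then $\dist(0,X)\ge1$, and $\lambda_X\le\lambda$ by Lemma~\ref{l:glue}. With probability at least $c_k'/(n+7i+1)$, the $i$th set contains a point with $\|Tx\|\le100^i2^{-n-7i}\le\rho$. These events are independent and their probabilities have a divergent sum. Let $M\to\infty$.

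(iii) Choose $\theta\in(0,1/2)$ with $\lambda\theta^k>1$. On $\Omega=[\lambda]^{\mathbb N}$ consider the metric $\Delta(\omega,\omega')=\theta^n$, where $n$ is the length of the longest common prefix. Suppose that a map $\Phi:\Omega\to\R^m$ satisfies
\begin{equation}\label{e:bilip}
\Delta(\omega,\omega')\le\|\Phi(\omega)-\Phi(\omega')\|\le\frac{\Delta(\omega,\omega')}{2\theta}.
\end{equation}
Then $\Phi(\Omega)$ has doubling constant at most $\lambda$. Indeed, given a radius $t$, let $n\ge0$ be least with $\theta^n\le t$. The sequences in a ball of radius $t$ share their first $n$ letters. Fixing one more letter gives $\lambda$ sets, whose images have diameter at most $\theta^n/2\le t/2$. We build such a map from two parts. Let $\ell$ be a large integer and $r=\theta^\ell$.

\emph{A nearly isometric part.} Take orthonormal vectors $e(i,v)$ indexed by $(\mathbb Z/\ell\mathbb Z)\times[\lambda]^\ell$. With the convention $\omega_i=1$ for $i\le0$, put
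\[
u_0(\omega)=\sum_{j\ge1}\theta^j\,e(j\bmod\ell,\ \omega_{j-\ell+1}\cdots\omega_j).
\]
Let $\Delta(\omega,\omega')=\theta^n$. In $u_0(\omega)-u_0(\omega')$, the terms with $j\le n$ cancel. The next $\ell$ terms involve $2\ell$ distinct basis vectors, and the rest has norm at most $2r\theta^n$. So $\theta^{-n}\|u_0(\omega)-u_0(\omega')\|$ is within $2r$ of $(2\sum_{i=1}^\ell\theta^{2i})^{1/2}$. For large $\ell$, a scalar multiple $u$ of $u_0$ therefore satisfies \eqref{e:bilip} with an upper constant strictly smaller than $1/(2\theta)$.

\emph{A covering part.} For large $\ell$ we also have $(5/r)^k\le\lambda^\ell$. So the unit ball of $\R^k$ contains an $(r/2)$-net $(z_v)$ indexed by $v\in[\lambda]^\ell$. Cut $\omega$ into blocks $v_0,v_1,\dots$ of length $\ell$, and put $f(\omega)=\sum_{i\ge0}r^iz_{v_i}$. This map is Lipschitz on $(\Omega,\Delta)$.

We claim that if $h:\Omega\to\R^k$ is $(r/2)$-Lipschitz and $\|h\|\le1$ everywhere, then $f(\omega)=h(\omega)$ for some $\omega$. Write $\omega^{(n)}=v_0\cdots v_{n-1}111\cdots$. We choose the blocks one by one so that
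\[
\Big\|h(\omega^{(n)})-\sum_{i<n}r^iz_{v_i}\Big\|\le r^n.
\]
This holds for $n=0$. If it holds for $n$, the net provides $v_n$ with $\|h(\omega^{(n)})-\sum_{i\le n}r^iz_{v_i}\|\le r^{n+1}/2$. Since $\|h(\omega^{(n+1)})-h(\omega^{(n)})\|\le r^{n+1}/2$, it holds for $n+1$. Letting $n\to\infty$ proves the claim.

\emph{Conclusion.} Let $\Phi(\omega)=(\eta f(\omega),u(\omega),H)\in\R^k\times\R^{m-k}$, where $m=k+\ell\lambda^\ell+1$. Take $\eta>0$ so small that \eqref{e:bilip} holds. Take $H$ so large that $Y=\Phi(\Omega)/H$ lies within $1/100$ of the last basis vector. If a linear map $E:\R^{m-k}\to\R^k$ has small enough norm, the claim applies to $h(\omega)=\eta^{-1}E(u(\omega),H)$. So $Y$ meets the subspace $\{(Ez,z):z\in\R^{m-k}\}$.

These subspaces form a nonempty open subset of the Grassmannian of $(m-k)$-dimensional subspaces of $\R^m$. The Grassmannian is compact, and the orthogonal group acts transitively on it. So there are orthogonal maps $U_1,\dots,U_M$ such that every $(m-k)$-dimensional subspace meets some $U_i(Y)$, and hence also $100^iU_i(Y)$. Let $p=0$ and $X=\bigcup_i100^iU_i(Y)$. This set is compact, it does not contain $0$, and $\lambda_X\le\lambda$ by Lemma~\ref{l:glue}. The kernel of any linear map $A:\R^m\to\R^k$ has dimension at least $m-k$, so it meets $X$.
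\end{proof}

\end{document}
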